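# A Converse to the Markov Assumption for State Abstraction in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents usually search for a policy that depends only on their current state representation, on the grounds that the representation is Markov. We prove a converse. Suppose that every reward on abstract states and actions has an optimal policy that sees only the current abstract state. Under a mild condition on the initial distribution, there is then a Markov decision process (MDP) on the abstract states, with the same discount factor, that gives the exact return of every abstract policy for every such reward. The abstract process itself need not be Markov, and this MDP can differ from the one obtained by fitting observed transitions. It exists exactly when the abstraction preserves the product of a centered inverse model and a density ratio. The converse is stable: an abstraction with $K$ states that loses at most $\varepsilon$ from every state is within $O(K\varepsilon)$ of an MDP, and the factor $K$ is necessary, both up to polynomial factors in the horizon.

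## 1 Introduction

In an MDP, every reward function has an optimal policy that depends only on the current state. This is a main reason for wanting learned representations to be Markov. Allen et al. (2021) motivate their method for learning Markov abstractions with the reverse assertion, that searching for such a policy makes sense only if the state is Markov. Their theory, like later work on self-predictive representations, supplies sufficient conditions. It does not determine what a representation must preserve.

We determine this for finite abstractions. Call an abstraction *sufficient* if every reward on abstract states and actions has an optimal memoryless abstract policy. This is a weak requirement. It concerns only expected return from the initial distribution, and it does not ask the abstraction to predict values or next states. A sufficient abstraction can have two states while all its Markov refinements have arbitrarily many.

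Our main theorem shows that an MDP is nevertheless present. When the initial distribution is nondegenerate, every sufficient abstraction has exactly the returns of an MDP on the same abstract states. Each ground state acts as a probability distribution over the states of that MDP. In particular, a partially observable problem in which memory never helps is equivalent to an MDP on its observations.

The theorem also yields a reward-free condition that is both necessary and sufficient. Allen et al. ask an abstraction to preserve an inverse model and a density ratio separately. We show that one must preserve a single product of the two, evaluated at a random future time. We then prove a quantitative converse with the optimal dependence on the number of abstract states, and show how to compute the coarsest sufficient abstraction.

## 2 Background

We consider a reward-free MDP $M=(X,A,T,\gamma,P_0)$ with countable state set $X$, finite action set $A$, discount $\gamma\in(0,1)$ and initial distribution $P_0$. We discard states that no policy can reach, and write $H=1/(1-\gamma)$. A policy $\sigma$ may be randomized and may depend on the whole history. For a bounded reward $R$ on $X\times A$, its normalized value and return are

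$$V^\sigma_R(x)=(1-\gamma)\,\mathbb E^\sigma_x\sum_{t\ge0}\gamma^tR(x_t,a_t),\qquad J^\sigma_R=\sum_xP_0(x)V^\sigma_R(x).$$

For a bounded scalar or vector function $f$ on $X$, set

$$Tf(x,a)=\sum_{x'}T(x'|a,x)f(x'),\qquad \partial f(x,a)=H\big(f(x)-\gamma Tf(x,a)\big).$$

Thus $\partial f$ is a potential-based shaping reward (Ng et al., 1999), and $\sup\|\partial f\|\le 2H\sup\|f\|$. Telescoping gives

$$V^\sigma_{\partial f}=f\quad\text{for every policy }\sigma.\tag{1}$$

The optimal value $V^*_R$ is attained and satisfies the Bellman equation (Puterman, 1994, Ch. 6), which here reads

$$\max_a\,(R-\partial V^*_R)(x,a)=0\quad\text{for all }x.\tag{2}$$

### 2.1 State Abstraction

An abstraction is a map $\phi$ from $X$ onto a finite set $Z$. We write $K=|Z|$ and $z_t=\phi(x_t)$. A function on $X\times A$ is *abstract* if it depends on $x$ only through $\phi(x)$. The class $\Pi_\phi$ of abstract policies consists of the stationary policies $\pi(a|z)$.

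Distributions on $Z$ are row vectors, $e_z$ is the point mass at $z$, and functions on $Z$ are column vectors. The norm of a matrix is the largest $\ell_1$ norm of a row. The abstract occupancy of a policy is

$$\psi^\sigma(x)=(1-\gamma)\,\mathbb E^\sigma_x\sum_{t\ge0}\gamma^te_{z_t},$$

with coordinates $\psi^\sigma_z(x)$.

**Definition 1 (Sufficient Abstraction).** *An abstraction $\phi$ is sufficient if, for every abstract reward $r$, some $\pi\in\Pi_\phi$ maximizes $J^\sigma_r$ over all policies $\sigma$.*

For example, let $x\in\{0,1\}^k$ be a queue of $k\ge2$ bits, initially uniform. The action $a\in\{0,1\}$ removes the front bit and appends $a$, and $\phi(x)$ is the front bit. Under the uniform policy, at times $t\ge k$, the queue can be read both from past actions and from present and future observations. A refinement of $\phi$ that makes past and future conditionally independent must therefore retain all $2^k$ states.

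Now let $x^i$ be the $i$-th bit, put $c=(1-\gamma)/(1-\gamma^k)$, and define probability vectors $\beta(x)$ and $\tilde T(z,a)$ by

$$\beta(x)=c\sum_{i=1}^k\gamma^{i-1}e_{x^i},\qquad \gamma\tilde T(z,a)=(1-c)e_z+c\gamma^ke_a.$$

They satisfy $\beta(x)-\gamma T\beta(x,a)=e_z-\gamma\tilde T(z,a)$ for $z=\phi(x)$. We will see that this identity makes $\phi$ sufficient, with $\tilde T$ as an exact two-state model. We call $\beta(x)$ the *backlog* of $x$.

Fitting transitions does not find this model. Under the uniform policy, the next observation is independent of the current observation and action. For the reward $z-\gamma^ka/2$, the fitted model thus recommends $a=0$, although $a=1$ is optimal.

## 3 Related Work

### 3.1 Markov Abstractions and Bisimulation

Bisimulation (Givan et al., 2003), kinematic inseparability (Misra et al., 2020), the conditions of Allen et al. (2021), and self-prediction (Ni et al., 2024) all make the abstract process Markov. The $\lambda$-discrepancy (Allen et al., 2024) is designed to detect failures of that property. The queue shows that the Markov property is not necessary for sufficiency.

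### 3.2 Value-Preserving Abstractions

Preserving an optimal policy is the weakest condition in the hierarchy of Li et al. (2006). We impose it for all abstract rewards, and only from the initial distribution. For a single reward, Hutter (2016) shows that an averaged abstract MDP yields an optimal policy when the abstraction preserves optimal action values, even without the Markov property. Sufficient abstractions need not preserve action values, and the averaged MDP can fail for them.

Our conclusion is a form of value equivalence (Grimm et al., 2020). Richens et al. (2025) prove a different necessity theorem, recovering the transitions of a given Markov environment from a sufficiently capable goal-conditioned policy.

### 3.3 Memoryless Policies

In partially observable MDPs (POMDPs), optimizing over memoryless stochastic policies is NP-hard (Vlassis et al., 2012), and the unrestricted threshold problem is undecidable (Madani et al., 2003). Müller and Montúfar (2022) describe the occupancies of memoryless policies by polynomial constraints. Eberhard et al. (2026) give a sufficient condition for learning an optimal reactive policy. To our knowledge, the problems in which memoryless policies are optimal for every reward have not previously been characterized.

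### 3.4 Hidden Matrix Structure

Linear programs over combinatorial products of simplices are closely related to discounted MDPs through hidden K-matrices (Morris, 2012; Klaus, 2014). We take from that literature the idea of obtaining the sign pattern of an MDP by solving one optimization problem per block. There, the linear system is given. Here we must derive it from sufficiency, and we also preserve the discount factor, represent every ground state, and control errors.

### 3.5 Inverse Dynamics Models

Multi-step inverse models are used to discover controllable state (Lamb et al., 2023). Expressing advantages through an inverse model at a future time is the idea of hindsight credit assignment (Harutyunyan et al., 2019), and our Product condition uses that identity.

## 4 Sufficient State Abstractions

Some variety in the initial state is needed for a converse. In a deterministic environment whose abstract state reveals the time, every action sequence is an abstract policy, however the actions interact.

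**Definition 2 (Nondegenerate Start).** *The distribution $P_0$ is nondegenerate if, for every deterministic $\pi\in\Pi_\phi$ and all $z\ne y$, the functions $\psi^\pi_z$ and $\psi^\pi_y$ are linearly independent on the support of $P_0$.*

Only pairwise independence is required, so two initial states can be enough for any $K$. The definition implies that every deterministic abstract policy visits every abstract state with positive probability.

**Proposition 1.** *If $P_0$ has full support on $X$, it is nondegenerate. If every abstract state has positive initial probability, then $P_0$ is nondegenerate for all $\gamma$ outside a subset of $[1/2,1)$ with no accumulation point below $1$.*

### 4.1 Necessary and Sufficient Conditions

Start at $x$, take an action $a$ uniformly at random, and continue uniformly. Let $y=z_\tau$, where $\tau$ is independent with $\Pr(\tau=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. This experiment defines a distribution $P(y|x)$ and an inverse model $I(a|y,x)$. Fix any positive reference distribution $\nu$ on $Z$.

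**Theorem 1.** *If $P_0$ is nondegenerate, the following are equivalent.*

1. **Sufficiency.** *The abstraction $\phi$ is sufficient.*

2. **Equivalent MDP.** *There is an MDP $\tilde M=(Z,A,\tilde T,\gamma,\tilde P_0)$ such that, for every abstract reward, each $\pi\in\Pi_\phi$ has the same return in $M$ and $\tilde M$, and the optimal returns of $M$ and $\tilde M$ agree.*

3. **Backlog.** *There are probability vectors $\tilde T(z,a)$ and $\beta(x)$ on $Z$ such that, for all $x$ and $a$,*
$$\beta(x)-\gamma T\beta(x,a)=e_{\phi(x)}-\gamma\tilde T(\phi(x),a).\tag{3}$$

4. **Product.** *For all $a$ and $y$, the quantity*
$$\Big(I(a|y,x)-\frac1{|A|}\Big)\cdot\frac{P(y|x)}{\nu(y)},$$
*read as zero when $P(y|x)=0$, depends on $x$ only through $\phi(x)$.*

*The implications $4\Rightarrow3\Rightarrow2\Rightarrow1$ hold for every $P_0$. Under condition 3, the values $\tilde V$ of the model $\tilde T$ satisfy $V^\pi_r(x)=\beta(x)\tilde V^\pi_r$ and $V^*_r(x)=\beta(x)\tilde V^*_r$ for all $x$, all $\pi\in\Pi_\phi$ and all abstract $r$.*

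All proofs are in Appendix B.

Bisimulation of the dynamics is the special case $\beta(x)=e_{\phi(x)}$. Theorem 1 says that replacing this point mass by a distribution accounts for every other way of being sufficient.

The theorem applies to a POMDP by taking $X$ to be its observable histories and $\phi$ to be the latest observation.

**Corollary 1.1.** *Consider a POMDP with finitely many actions and observations, in which each observation can occur first. Let $\gamma$ lie outside the exceptional set of Proposition 1. Then every reward on observations and actions has an optimal stationary memoryless policy if and only if the POMDP is equivalent, in the sense of condition 2, to an MDP on its observations.*

Allen et al. (2021) allow rewards to depend on the next state. For this larger class, their assertion holds literally.

**Corollary 1.2.** *Let $P_0$ be nondegenerate and $|A|\ge2$. Every reward of the form $r(z_t,a_t,z_{t+1})$ has an optimal policy in $\Pi_\phi$ if and only if the law of $z_{t+1}$ given $(x_t,a_t)$ depends only on $(z_t,a_t)$.*

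The model in Theorem 1 may depend on $\gamma$. Requiring sufficiency for a range of discounts gives a description with no discount in it.

**Corollary 1.3.** *Suppose every abstract state has positive initial probability. Then $\phi$ is sufficient for all $\gamma$ in some open interval if and only if there are nonnegative vectors $m_t(x)$ and $W_k(z,a)$ such that, for every policy $\sigma$, state $x$ and time $t$,*

$$\mathbb E^\sigma_x\,e_{z_t}=m_t(x)+\sum_{k=1}^t\mathbb E^\sigma_x\,W_k(z_{t-k},a_{t-k}).\tag{4}$$

*In that case $\phi$ is sufficient for every $\gamma\in(0,1)$.*

Decisions may therefore have arbitrarily delayed effects, but their contributions to each later marginal must add. Equation (4) is a controlled analogue, for marginals, of the model of Raftery (1985).

### 4.2 A Golden-Ratio Counterexample

The exceptional discounts cannot be ignored. Let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$. Take $Z=\{1,2,3,4\}$ and $A=\{0,1\}$, and let the ground state be the history. The process first shows one of four equally likely sequences:

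$$(1,2,2),\qquad(2,1,1),\qquad(3,1,2,2),\qquad(4,1,2,2).$$

For $i=1,2$, let $s_i\in[0,1]$ be the discount-weighted average of the actions taken at observation $i$. The process then shows $3$ forever with probability $s_1s_2$, and otherwise shows $4$ forever.

Fix an abstract reward. Actions at $3$ and $4$ affect nothing else, so greedy actions are optimal there. Since $\gamma+\gamma^2=1$, the first two sequences have the same value $f(s_1,s_2)$, which is affine in each argument. The other two have value $\gamma f(s_1,s_2)$ plus a constant. A corner of $[0,1]^2$ maximizes $f$, and each corner is an abstract policy. Hence $\phi$ is sufficient.

In any MDP on $Z$, consider deterministic policies whose actions on a set $B\subseteq Z$ are held fixed. Their state occupancies $u$ satisfy the flow equation

$$u|_B=\Big((1-\gamma)\tilde P_0|_B+\gamma\sum_{z\notin B}u(z)\,\tilde T(z,\pi(z))|_B\Big)G.\tag{5}$$

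Here $G=(\mathrm{Id}-\gamma Q)^{-1}$, where $Q$ is the fixed transition matrix within $B$, so $G\ge0$ and $\|G\|\le H$.

Take $B=\{3,4\}$. The four corner policies all have the same occupancies of $1$ and $2$. By (5), an equivalent MDP would make the occupancy of $3$ a function of $s_1$ plus a function of $s_2$. In fact it is a constant plus a positive multiple of $s_1s_2$, so no equivalent MDP exists.

## 5 Approximately Sufficient Abstractions

A learned abstraction will satisfy these conditions only approximately. In this section we measure errors uniformly over ground states and make no assumption on $P_0$. With $r$ ranging over abstract rewards bounded by $1$ in absolute value, define

$$\varepsilon(\phi)=\sup_r\ \inf_{\pi\in\Pi_\phi}\ \sup_x\big(V^*_r(x)-V^\pi_r(x)\big),$$

$$\eta(\phi)=\inf_{\tilde T,\beta}\ \sup_{r,\ x,\ \pi\in\Pi_\phi}\max\Big\{\big|V^\pi_r(x)-\beta(x)\tilde V^\pi_r\big|,\ \big|V^*_r(x)-\beta(x)\tilde V^*_r\big|\Big\}.$$

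The infimum in $\eta$ is over probability vectors $\tilde T(z,a)$ and $\beta(x)$. Thus $\varepsilon$ is the loss from acting on the abstraction, and $\eta$ is its distance from an MDP.

**Theorem 2.** *There is a universal constant $C$ such that every abstraction satisfies*

$$\tfrac12\,\varepsilon(\phi)\le\eta(\phi)\le C\,KH^7\,\varepsilon(\phi).$$

*For every integer $k\ge7$ there is an abstraction with $H=k$ and $K=2^k+k+1$ for which*

$$\varepsilon(\phi)\le\frac4{k2^k}\qquad\text{and}\qquad\eta(\phi)\ge\frac1{16k^3}\ge\frac{K\,\varepsilon(\phi)}{128H^2}.$$

The upper bound does not depend on $|X|$ or $|A|$. The examples show that its factor $K$ cannot be replaced by $K^{1-c}$ for any $c>0$, whatever polynomial in $H$ is allowed. We have not optimized the power of $H$.

## 6 Finding a Sufficient Abstraction

Definition 1 quantifies over all rewards and policies. The Product condition involves one policy and no reward, which makes it tractable.

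**Theorem 3.** *Assume that the transition data and $\gamma$ are rational.*

1. *If $X$ is finite, every partition of $X$ has a unique coarsest refinement satisfying the Product condition, and it can be computed in polynomial time.*
2. *For a finite POMDP, one can decide in polynomial time whether the latest observation satisfies the Product condition as an abstraction of the history.*

When $P_0$ has full support, part 1 gives the smallest sufficient abstraction that retains a given set of features. Under the assumptions of Corollary 1.1, part 2 decides whether memory helps for any reward on observations and actions.

## 7 Conclusion

From a nondegenerate start, memoryless abstract policies are optimal for every abstract reward exactly when the problem has the returns of an MDP on the abstract states. This can hold for representations far smaller than any Markov representation, and it can be checked without rewards. Our results assume a finite abstract state space, and the quantitative version assumes near-optimality from every ground state. Removing either restriction remains open.

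# Appendix

## A Glossary of Symbols

| Symbol | Description |
|---|---|
| $K$, $H$ | Number of abstract states and effective horizon |
| $\partial f$ | Shaping reward $H(f-\gamma Tf)$ |
| $\psi^\sigma(x)$ | Abstract occupancy of $\sigma$ from $x$ |
| $\tilde T$, $\beta$ | Transitions of the equivalent MDP and the backlog |
| $x_z$ | A fixed ground state with $\phi(x_z)=z$ |
| $F^\rho$, $\delta_\rho$ | Action effect and its variation within abstract states (see below) |

## B Proofs

For $\rho\in\Pi_\phi$ and $z=\phi(x)$, define the *action effect*

$$F^\rho(x,a)=e_z-\partial\psi^\rho(x,a)=\gamma H\Big(T\psi^\rho(x,a)-\sum_{a'}\rho(a'|z)\,T\psi^\rho(x,a')\Big),\tag{6}$$

and let

$$\delta_\rho=\sup\big\{\|F^\rho(x,a)-F^\rho(x',a)\|_1:\ a\in A,\ \phi(x)=\phi(x')\big\}.$$

For uniform $\rho$, the vector $T\psi^\rho(x,a)$ is the law of $z_\tau$ given $(x,a)$. By Bayes' rule, the product in Theorem 1 equals $F^\rho_y(x,a)/(\gamma H|A|\nu(y))$. So the Product condition says that $\delta_\rho=0$ for the uniform policy.

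We also use the following consequence of (1) and (2): a policy maximizes $J^\sigma_R$ if and only if $R=\partial V^*_R$ at every pair $(x,a)$ that it visits with positive probability.

### B.1 From Optimal Policies to Abstract Action Effects

In this subsection, $P_0$ is nondegenerate and $\mathcal R$ is a finite-dimensional space of bounded rewards containing all abstract rewards. We assume that each $R\in\mathcal R$ has a return-maximizing policy in $\Pi_\phi$. We regard $J^\sigma$ as a linear functional on $\mathcal R$.

We first show that these functionals lie in a polytope. We then examine its edges and combine the resulting identities.

**Lemma B.1.** *Every $J^\sigma$ is a convex combination of the $J^\pi$ with $\pi\in\Pi_\phi$ deterministic.*

**Proof:** Let $D$ be the closed convex hull of all the $J^\sigma$. It is compact. Let $p$ be an exposed point of $D$, that is, the unique maximizer over $D$ of some $R\in\mathcal R$.

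Choose $\pi\in\Pi_\phi$ optimal for $R$, and a deterministic $\pi'\in\Pi_\phi$ with $\pi(\pi'(z)|z)>0$ for all $z$. Every pair visited by $\pi'$ is visited by $\pi$, so $\pi'$ is also optimal. Hence $p=J^{\pi'}$.

By Straszewicz's theorem, a compact convex set in finite dimensions is the closed convex hull of its exposed points (Rockafellar, 1970, §18). There are finitely many deterministic abstract policies, so the lemma follows. ∎

**Lemma B.2.** *Let $\pi,\pi'\in\Pi_\phi$ be deterministic and differ exactly at $z$. For each $R\in\mathcal R$ there is a constant $c$ such that $V^{\pi'}_R-V^\pi_R=c\,\psi^{\pi'}_z$ on the support of $P_0$.*

**Proof:** Fix $x$ with $P_0(x)>0$. Let $\sigma$ follow $\pi'$ if the initial state is $x$, and $\pi$ otherwise. Express $J^\sigma$ as in Lemma B.1.

The indicator of the pairs $(y,a)$ with $a\notin\{\pi(y),\pi'(y)\}$ is a nonnegative abstract reward with return zero under $\sigma$. It therefore has return zero under every policy of positive weight in the combination. Each such policy visits all abstract states, so it is $\pi$ or $\pi'$. Thus there is a weight $w_x$ with

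$$P_0(x)\big(V^{\pi'}_{R'}(x)-V^\pi_{R'}(x)\big)=J^\sigma_{R'}-J^\pi_{R'}=w_x\big(J^{\pi'}_{R'}-J^\pi_{R'}\big)\quad\text{for all }R'\in\mathcal R.$$

Taking $R'$ to be the indicator of $(z,\pi'(z))$ gives $P_0(x)\psi^{\pi'}_z(x)=w_xq$, where $q=\sum_{x'}P_0(x')\psi^{\pi'}_z(x')>0$. Taking $R'=R$ now proves the lemma with $c=(J^{\pi'}_R-J^\pi_R)/q$. ∎

**Lemma B.3.** *For every $R\in\mathcal R$ and every deterministic $\rho\in\Pi_\phi$, the function $R-\partial V^\rho_R$ is abstract.*

**Proof:** Set $b(z,\rho(z))=0$. For $a\ne\rho(z)$, let $b(z,a)$ be the constant of Lemma B.2 for changing the action of $\rho$ at $z$ to $a$. Put $R'=R-b\in\mathcal R$. We claim that every deterministic $\pi\in\Pi_\phi$ satisfies

$$V^\pi_{R'}=V^\rho_R\quad\text{on the support of }P_0.$$

We induct on the number of abstract states where $\pi$ and $\rho$ differ. With no difference, $V^\rho_b=0$. With one difference, at $z$, we have $V^\pi_b=b(z,\pi(z))\psi^\pi_z$, and the claim is the definition of $b$.

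Suppose they differ at two states $z\ne y$. Reset $\pi$ to $\rho$ at $z$, or at $y$, and apply the induction hypothesis and Lemma B.2 to $R'$. On the support of $P_0$ this gives

$$c\,\psi^\pi_z=V^\pi_{R'}-V^\rho_R=c'\,\psi^\pi_y.$$

Nondegeneracy forces $c=c'=0$, proving the claim.

By Lemma B.1, all policies now have the same return for $R'$. In particular the uniform policy is optimal. It visits every pair $(x,a)$, so $R'=\partial V^*_{R'}$ everywhere. By (1), $V^*_{R'}=V^\rho_{R'}=V^\rho_R$. Hence $R-\partial V^\rho_R=b$. ∎

### B.2 From Action Effects to an MDP

Fix any $\rho\in\Pi_\phi$ and write $\delta=\delta_\rho$. We allow $\delta>0$, so that these lemmas serve both Theorems 1 and 2.

Set $N(z,a)=\partial\psi^\rho(x_z,a)$, so that

$$\|\partial\psi^\rho(x,a)-N(\phi(x),a)\|_1\le\delta.\tag{7}$$

For a function of $(z,a)$, a superscript $\pi$ denotes its average over $a\sim\pi(\cdot|z)$. For instance, $N^\pi$ is a $K\times K$ matrix.

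**Lemma B.4.** *Suppose $\delta\le1/(4H)$.*

1. *For every $\pi\in\Pi_\phi$, the matrix $N^\pi$ is invertible with $\|(N^\pi)^{-1}\|\le4H$. If $\delta=0$, then $\delta_\pi=0$.*
2. *For every abstract $r$ with $\|r\|_\infty\le1$, there is $g\in\mathbb R^Z$ with $\|g\|_\infty\le4H$ and $\sup_x|V^*_r(x)-\psi^\rho(x)g|\le4H\delta$.*

**Proof:** Evaluating (7) under $\pi$ and using (1) gives

$$\|\psi^\pi(x)N^\pi-\psi^\rho(x)\|_1\le\delta\quad\text{for all }x.$$

Let $L$ have rows $\sum_a\rho(a|z)\,\partial\psi^\pi(x_z,a)$, so that $\|L\|\le2H$. Since $\sum_a\rho(a|z)\,\partial\psi^\rho(x_z,a)=e_z$, we get $\|LN^\pi-\mathrm{Id}\|\le2H\delta\le1/2$. Hence $N^\pi$ has inverse $(LN^\pi)^{-1}L$, of norm at most $4H$. If $\delta=0$, then $\partial\psi^\pi=(\partial\psi^\rho)(N^\pi)^{-1}$ is abstract, so $\delta_\pi=0$.

For part 2, let $g_\pi=(N^\pi)^{-1}r^\pi$, which is continuous in $\pi$. Map $\pi$ to the set of abstract policies supported, at each $z$, on the maximizers of $r(z,a)-N(z,a)g_\pi$. This correspondence has a closed graph and nonempty convex values on a compact convex set. By Kakutani's theorem it has a fixed point $\pi$. Let $g=g_\pi$.

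The $\pi$-average of $r-Ng$ is zero at each $z$. Therefore $r\le Ng$, with equality on the support of $\pi$. By (7), $Ng$ is within $4H\delta$ of $\partial(\psi^\rho g)$. Equation (1) now gives $V^*_r\le\psi^\rho g+4H\delta$ and $V^\pi_r\ge\psi^\rho g-4H\delta$. ∎

The matrices $N^\pi$ form a linear model, but their entries need not have the signs of an MDP. To obtain those signs, we replace $\psi^\rho$ by the occupancy that the agent cannot avoid, and then rescale its coordinates.

**Lemma B.5.** *There are probability vectors $\tilde T(z,a)$ and $\beta(x)$ such that, for all $x$ and $a$, with $z=\phi(x)$,*

$$\big\|\partial\beta(x,a)-H\big(e_z-\gamma\tilde T(z,a)\big)\big\|_1\le336\,KH^4\delta.\tag{8}$$

**Proof:** Let $\kappa=24KH^2\delta$, so the required bound is $14H^2\kappa$. If $\kappa>1/(2H)$, take $\beta(x)=e_{\phi(x)}$ and any $\tilde T$, for which the left side is at most $2H$. Assume from now on that $\kappa\le1/(2H)$, so that Lemma B.4 applies.

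**Signs.** Let $m_y(x)=\min_\sigma\psi^\sigma_y(x)$, where the minimizing policy may depend on $y$. The row vector $m(x)$ satisfies $m(x)\ge e_{\phi(x)}/H$. Since $-m_y$ is the optimal value for the reward $-\mathbf 1[\phi(x)=y]$, equation (2) shows that

$$W(z,a):=e_z-\partial m(x_z,a)\ge0.$$

By Lemma B.4, $m_y$ is within $4H\delta$ of some $\psi^\rho g$ with $\|g\|_\infty\le4H$. So $\partial m_y$ is within $8H^2\delta+4H\delta\le12H^2\delta$ of the abstract function $Ng$. Comparing $x$ with $x_z$ and summing over $y$ gives

$$\|\partial m(x,a)-(e_z-W(z,a))\|_1\le\kappa.\tag{9}$$

**Scaling.** Evaluating (9) under $\rho$ gives

$$\|m(x)-\psi^\rho(x)(\mathrm{Id}-W^\rho)\|_1\le\kappa.$$

Let $\lambda_n=\sum_{i<n}(W^\rho)^i\mathbf 1$. These vectors are nonnegative and nondecreasing in $n$, and $(\mathrm{Id}-W^\rho)\lambda_n\le\mathbf 1$. Therefore, for every $z$,

$$\lambda_n(z)/H\le m(x_z)\lambda_n\le1+\kappa\|\lambda_n\|_\infty.$$

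It follows that $\|\lambda_n\|_\infty\le2H$. The limit $\lambda$ has entries in $[1,2H]$ and satisfies $(\mathrm{Id}-W^\rho)\lambda=\mathbf 1$. With $\theta=2H\kappa$, we conclude that $|m(x)\lambda-1|\le\theta$ for all $x$.

**The model.** Let $\Lambda=\operatorname{diag}(\lambda)$ and define

$$\beta_0(x)=m(x)\Lambda,\qquad q(z,a)=\Big(1-\frac{\lambda(z)}H\Big)e_z+\frac{W(z,a)\Lambda}H.$$

By (9),

$$\|\partial\beta_0(x,a)-H(e_z-q(z,a))\|_1\le\theta,$$

and the left side is zero at $x=x_z$. The vector $\beta_0(x)$ is nonnegative and nonzero, with total mass within $\theta$ of $1$. Let $\beta(x)$ be its normalization, so that $\|\beta(x)-\beta_0(x)\|_1\le\theta$.

The entries of $\partial\beta_0(x_z,a)$ sum to within $2H\theta$ of $1$, so those of $q(z,a)$ sum to within $2\theta$ of $\gamma$. Only the $z$-th entry of $q(z,a)$ can be negative. It is at least $-\theta$, because $\lambda(z)/H\le m(x_z)\lambda\le1+\theta$.

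Raise that entry to zero if necessary, and then add or remove mass until the total is $\gamma$. The result has the form $\gamma\tilde T(z,a)$ with $\tilde T(z,a)$ a probability vector, and it is within $4\theta$ of $q(z,a)$. The left side of (8) is therefore at most $2H\theta+\theta+4H\theta\le14H^2\kappa$. ∎

**Lemma B.6.** *Suppose the left side of (8) is at most $\zeta$ everywhere. For all abstract $r$ with $\|r\|_\infty\le1$, all $\pi\in\Pi_\phi$ and all $x$,*

$$|V^\pi_r(x)-\beta(x)\tilde V^\pi_r|\le\zeta\qquad\text{and}\qquad|V^*_r(x)-\beta(x)\tilde V^*_r|\le\zeta.$$

**Proof:** For $v\in\mathbb R^Z$ with $\|v\|_\infty\le1$, define the abstract reward $\tilde\partial v(z,a)=H(e_z-\gamma\tilde T(z,a))v$. It is within $\zeta$ of $\partial(\beta v)$. By (1), its value in $M$ under any policy is within $\zeta$ of $\beta v$.

For $v=\tilde V^\pi_r$, the rewards $r$ and $\tilde\partial v$ have the same $\pi$-average at each $z$. This gives the first bound. For $v=\tilde V^*_r$, we have $r\le\tilde\partial v$, so $V^*_r\le\beta v+\zeta$. Applying the first bound to an optimal policy of the model gives $V^*_r\ge\beta v-\zeta$. ∎

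### B.3 Main Theorem and Corollaries

**Proof of Theorem 1:**

*$1\Rightarrow4$.* Apply Lemma B.3 with $\mathcal R$ the abstract rewards and $R=\mathbf 1[\phi(x)=y]$ for each $y$. This gives $\delta_\rho=0$ for deterministic $\rho$. By Lemma B.4, the same holds for the uniform policy.

*$4\Rightarrow3$.* Apply Lemma B.5 with $\delta=0$.

*$3\Rightarrow2$.* Lemma B.6 with $\zeta=0$ gives the stated value identities. Take $\tilde P_0=\sum_xP_0(x)\beta(x)$.

*$2\Rightarrow1$.* An optimal stationary policy of $\tilde M$ belongs to $\Pi_\phi$ and attains the optimal return of $M$. ∎

**Proof of Proposition 1:** Fix a deterministic $\pi\in\Pi_\phi$. The identity $e_z=\partial\psi^\pi(x_z,\pi(z))$ shows that the vectors $\psi^\pi(x)$, $x\in X$, span $\mathbb R^Z$. This proves the full-support case.

In the second case, choose each $x_z$ in the support of $P_0$. For $z\ne y$, consider

$$H^2\big(\psi^\pi_z(x_z)\,\psi^\pi_y(x_y)-\psi^\pi_y(x_z)\,\psi^\pi_z(x_y)\big).$$

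This is a power series in $\gamma$ that converges for $|\gamma|<1$ and equals $1$ at zero. Its zeros therefore do not accumulate below $1$. For $\gamma<1/2$ it is at least $H^2((1-\gamma)^2-\gamma^2)>0$. There are finitely many choices of $\pi$, $z$ and $y$. ∎

Corollary 1.1 follows directly from Theorem 1 and Proposition 1.

**Proof of Corollary 1.2:** Let $\mathcal R$ consist of the expected rewards

$$R(x,a)=\sum_{x'}T(x'|a,x)\,r(\phi(x),a,\phi(x')).$$

Suppose each has an optimal abstract policy. Take $r$ to be the indicator of a triple $(z,a,y)$, and choose a deterministic $\rho$ with $\rho(z)\ne a$. Then $V^\rho_R=0$, so Lemma B.3 shows that $R$ is abstract. This is the stated property of the transitions.

Conversely, that property makes every $R\in\mathcal R$ abstract and gives (3) with $\beta(x)=e_{\phi(x)}$. ∎

**Proof of Corollary 1.3:** Fix a deterministic $\rho\in\Pi_\phi$. Let $D_t(x,a)$ be the law of $z_t$ after taking $a$ at $x$ and then following $\rho$, minus its law under $\rho$ throughout. By (6), $F^\rho=\sum_{t\ge1}\gamma^tD_t$.

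Suppose $\phi$ is sufficient on an interval. A subinterval avoids the exceptional discounts, and on it $F^\rho$ is abstract by Lemma B.3. Comparing coefficients shows that every $D_t$ is abstract.

Define $m_0(x)=e_{\phi(x)}$ and, coordinatewise,

$$m_t(x)=\min_aTm_{t-1}(x,a),\qquad W_t(x,a)=Tm_{t-1}(x,a)-m_t(x)\ge0.$$

Telescoping $\mathbb E^\sigma_x\,m_{t-i}(x_i)$ over $i=0,\dots,t$ gives (4), with ground states as the arguments of $W_k$. If $W_1,\dots,W_{t-1}$ are abstract, applying this identity to the two policies that define $D_t$ gives

$$D_t(x,a)=W_t(x,a)-W_t(x,\rho(\phi(x)))+\sum_{k=1}^{t-1}D_{t-k}(x,a)\,W_k^\rho.\tag{10}$$

So $W_t(x,a)-W_t(x,\rho(\phi(x)))$ is abstract. Since $\min_aW_t(x,a)=0$ in each coordinate, $W_t$ is abstract too. Induction proves (4).

Conversely, (4) implies (10), and induction shows that every $D_t$ is abstract. Hence $\delta_\rho=0$ for every $\gamma$, and Lemmas B.5 and B.6 give sufficiency. ∎

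### B.4 Stability

The upper bound needs one more lemma. We adjust a reward until an action is slightly beneficial at its best ground state within a block. A good abstract policy must sometimes take that action, so it cannot be very harmful elsewhere in the block.

**Lemma B.7.** *For every deterministic $\rho\in\Pi_\phi$, we have $\delta_\rho\le16H^3\varepsilon(\phi)$.*

**Proof:** By (6), $\delta_\rho\le4H$, which suffices if $4H^2\varepsilon(\phi)\ge1$. Otherwise choose $\varepsilon'>\varepsilon(\phi)$ with $\alpha:=4H^2\varepsilon'\le1$.

Fix $g\in[-1,1]^Z$ and a pair $(z,a)$ with $a\ne\rho(z)$. Let $f=F^\rho g$, which vanishes on the actions of $\rho$ and satisfies $|f|\le2H-2$. Define

$$b(y,a')=\sup_{\phi(x)=y}f(x,a'),\qquad r=g-b+\alpha\mathbf 1_{(z,a)},\qquad u=f-b+\alpha\mathbf 1_{(z,a)}.$$

Then $r$ is abstract, $\|r\|_\infty\le2H$, and $r=u+\partial(\psi^\rho g)$. By (1), there is therefore $\pi\in\Pi_\phi$ with $V^\pi_u\ge V^*_u-2H\varepsilon'$ everywhere. Put $p=\pi(a|z)$.

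Since $f-b\le0$, we may bound its contribution by that of the first step. For $\phi(x)=z$ this gives

$$V^\pi_u(x)\le p\alpha-\frac pH\big(b(z,a)-f(x,a)\big).\tag{11}$$

Following $\rho$, or taking $a$ once and then following $\rho$, shows that $V^*_u(x)\ge\max\{0,u(x,a)/H\}$. The supremum of $u(x,a)$ over the block is $\alpha$. Hence $p\alpha\ge\alpha/H-2H\varepsilon'=\alpha/(2H)$, so $p\ge1/(2H)$.

Combining (11) with $V^\pi_u(x)\ge-2H\varepsilon'$ now yields

$$0\le b(z,a)-f(x,a)\le H\alpha+\frac{2H^2\varepsilon'}p\le8H^3\varepsilon'$$

throughout the block. Take the supremum over $g$, $z$ and $a$, and let $\varepsilon'$ decrease to $\varepsilon(\phi)$. ∎

**Proof of Theorem 2:**

**Upper bound.** An optimal policy of a model with error $\zeta$ loses at most $2\zeta$ in $M$, so $\varepsilon\le2\eta$. Lemmas B.5, B.6 and B.7 give $\eta\le5376\,KH^7\varepsilon$.

**The examples.** Let $\gamma=1-1/k$, $A=\{-1,1\}$, $Y=\{-1,1\}^k$ and $Z=\{c_1,\dots,c_k\}\cup Y\cup\{\bot\}$. The agent first chooses $k$ actions $s_1,\dots,s_k$. Before the $j$-th choice, its ground state is the prefix $(s_1,\dots,s_{j-1})$ and its abstract state is $c_j$. It then enters the absorbing state $y\in Y$ with probability

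$$p_s(y)=\frac{\max\{0,\ k-2+\langle s,y\rangle\}}{2k2^k},$$

and the absorbing state $\bot$ otherwise. The absorbing states are their own abstract states. Let $p^\circ_s$ be the same expression without truncation at zero. It differs from $p_s$ only at $y=-s$, and there by $\xi=1/(k2^k)$.

**The loss is small.** Fix $r$ with $\|r\|_\infty\le1$. At absorbing states, greedy actions are optimal, with values $v(\cdot)\in[-1,1]$. From a prefix, it remains to choose the rest of $s$. Replacing $p_s$ by $p^\circ_s$, and adjusting the mass at $\bot$, changes the value of any choice by at most $2\xi$.

After this replacement, the value from a prefix of length $j-1$ is a constant plus $\gamma^{1-j}\sum_{i\ge j}h_i(s_i)$, where

$$h_i(a)=(1-\gamma)\gamma^{i-1}r(c_i,a)+\frac{\gamma^ka}{2k2^k}\sum_{y\in Y}y_i\big(v(y)-v(\bot)\big).$$

Maximizing $h_i$ at each $c_i$ defines an abstract policy that is $4\xi$-optimal everywhere. Thus $\varepsilon\le4\xi$.

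**Every MDP is far away.** Suppose $(\tilde T,\beta)$ has error at most $\zeta$. Start it from the backlog of the empty prefix, and let $\pi_s$ play $s_j$ at $c_j$ and $+1$ elsewhere. The model's state occupancy under $\pi_s$ is within $\zeta$ in $\ell_1$ of the true one. The latter equals $(1-\gamma)\gamma^{j-1}$ at $c_j$ and $\gamma^kp_s(y)$ at $y$.

Apply (5) with $B=Y\cup\{\bot\}$. Replacing the model's occupancies of the $c_j$ by the true ones changes the right side by at most $\gamma H\zeta=(k-1)\zeta$. Restricting to $Y$, we obtain nonnegative vectors $U_j(\pm1)\in\mathbb R^Y$, independent of $s$, such that

$$\Big\|\sum_{j=1}^kU_j(s_j)-\gamma^kp^\circ_s\Big\|_1\le\omega:=k\zeta+\xi\quad\text{for all }s.\tag{12}$$

Here the initial term of (5) has been absorbed into $U_1$.

Multiply the vector in (12) by $s_j$ and average over uniform $s$. Together with nonnegativity, this gives

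$$\Big\|\frac{U_j(1)+U_j(-1)}2\Big\|_1\ge\Big\|\frac{U_j(1)-U_j(-1)}2\Big\|_1\ge\frac{\gamma^k}{2k}-\omega.$$

Averaging without the factor $s_j$ shows that the left sides sum to at most $\gamma^k(k-2)/(2k)+\omega$. Since $\gamma^k\ge1/4$, it follows that

$$\omega\ge\frac{\gamma^k}{k(k+1)}\ge\frac1{8k^2}.$$

For $k\ge7$ we have $\xi\le1/(16k^2)$, so $\zeta\ge1/(16k^3)$. Finally, $K\le2^{k+1}$ gives $K\varepsilon\le8/k$, which proves the last inequality. ∎

### B.5 Algorithms

**Proof of Theorem 3:** Let $\rho$ be the uniform policy, which belongs to $\Pi_\phi$ for every $\phi$.

**Part 1.** For $S\subseteq X$, let $F_S=\mathbf 1_S-\partial V^\rho_{\mathbf 1_S}$. This function is additive over disjoint sets and can be computed by solving a linear system. A partition satisfies the Product condition exactly when $F_S(\cdot,a)$ is constant on each block, for every block $S$ and action $a$.

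Starting from the given partition, repeatedly split its blocks according to the values of these functions. After at most $|X|$ rounds no block splits, and the result satisfies the condition.

Suppose another partition satisfies the condition and refines the current one. Each current block $S$ is a union of its blocks, so by additivity $F_S(\cdot,a)$ is constant on its blocks. It therefore refines the next partition too. By induction, the output is the coarsest such refinement.

**Part 2.** We use the span computation of Tzeng (1992). Let the POMDP have $n$ hidden states, and let $v_h\in\mathbb R^n$ be the unnormalized belief after history $h$. Appending an action and an observation multiplies $v_h$ by a known matrix. By (6), there are matrices $C_a$, computable by solving linear systems, such that

$$F^\rho(h,a)=\frac{v_hC_a}{v_h\mathbf 1}.$$

For each observation $z$, compute a basis for the span of the $v_h$ with $h$ ending in $z$. To do so, start with the initial histories, and retain and extend a history only if its vector enlarges the corresponding span. At most $nK$ histories are retained, each of length at most $nK$.

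For a fixed vector $f$, the equation $vC_a=(v\mathbf 1)f$ is linear in $v$. Hence $F^\rho(\cdot,a)$ is constant over all histories ending in $z$ if and only if it is constant over the retained ones. This can be checked in polynomial time. ∎
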